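# Lyapunov exponents and density of states at the band centre of a multichannel non-Hermitian Schrödinger equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derrida, Jacobsen and Zeitak found the density of states $1/\pi^2$ at the centre of the spectrum of a non-Hermitian chain with random phases. We replace the phases by $W\times W$ Haar unitary matrices. We prove that the mean density in a small disc around $E=0$ tends to $D_W'(\pi)/[\pi W^2D_W(\pi)]$, where $D_W(\alpha)$ is the probability that all eigenvalues of a Haar unitary matrix lie in a given arc of length $\alpha$. For every fixed $W$ we also obtain each of the $W$ largest Lyapunov exponents up to an error $O(E^4)$, allowing a dimerisation of order $E^2$. Their leading coefficients are the velocities of a Toda chain at time $\pi/2$. When $W\to\infty$ after $E\to0$, the exponents of the undimerised chain become equally spaced. At the rim of the hole opened by dimerisation, the smallest of them are instead given by Painlevé II transcendents.

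## 1 Introduction

Random chains are among the few non-Hermitian disordered systems whose complex spectrum can be studied by transfer matrices. A simple example with a rotation-invariant spectrum is the chain of Feinberg and Zee [1],
$$e^{i\theta_n}\psi_{n+1}+e^{i\chi_n}\psi_{n-1}=E\psi_n ,\tag{1.1}$$
with independent uniform phases. Derrida, Jacobsen and Zeitak [2] expanded its Lyapunov exponent and density of states formally in powers of $E$, and found
$$\gamma(E)=\frac{|E|^2}{2\pi}+\cdots,\qquad \rho(0)=\frac1{\pi^2}.\tag{1.2}$$
The expansion is degenerate, as it is at the band centre of the Hermitian chain [3]. It starts from a non-trivial invariant distribution $r/(1+r^4)$ for $r=|\psi_n/\psi_{n-1}|$.

Here we ask which general law has $1/\pi^2$ as its first case. We give the chain $W$ channels:
$$t_nU_n\psi_{n+1}+t_{n-1}V_n\psi_{n-1}=E\psi_n,\qquad \psi_n\in\mathbb C^W,\quad t_n=e^{(-1)^n\delta}.\tag{1.3}$$
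The $U_n,V_n$ are independent Haar unitary matrices, and the real number $\delta$ is a dimerisation. For $\delta=0$ and large $W$ one expects the spectrum of a sum of two free Haar unitaries, whose density at the origin is $1/(4\pi)$ [4].

We show that the two values are joined by a gap probability. Let $D_W(\alpha)$ be the probability that all eigenvalues of a $W\times W$ Haar unitary matrix lie in a given arc of length $\alpha$. For $\delta=0$, the mean density in a small disc around the origin tends to
$$\rho_W(0)=\frac1{\pi W^2}\,\frac{D_W'(\pi)}{D_W(\pi)} .\tag{1.4}$$
The reason is that $r/(1+r^4)$ is, in a suitable angle, the uniform law on a half circle. Its $W$-channel analogue is the circular unitary ensemble conditioned to lie on a half circle.

Weakly disordered Hermitian wires with fully randomised channels have equally spaced Lyapunov exponents [5]. Sadel and Schulz-Baldes [6] reduced a general class of degenerate expansions to finding the invariant measure of a diffusion, and we use their method. Invariant laws of random matrix type have given the exact density of states of Hermitian white-noise wires, in work of Grabsch and Texier [7] and of Fyodorov and Le Doussal [8]. Grabsch [9] has obtained the whole Lyapunov spectrum of the multichannel Schrödinger equation in the unitary class. In these exact solutions the energy enters the drift, whereas in (1.3) it multiplies the noise. We know of no earlier calculation for (1.3) with $1<W<\infty$.

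Section 2 relates the exponents to the density of states. In Section 3 we calculate the $W$ largest exponents at fixed $W$ and small $E$, and deduce (1.4). In Section 4 we express them through a Toda chain. Section 5 uses this chain to take the limit $W\to\infty$, always after the limit $E\to0$.

## 2 The Lyapunov exponents and the density of states

Write $k\le W$ independent solutions of (1.3) as the columns of $\psi_n$, and put $X=\psi_{2m}$, $Y=\psi_{2m+1}$. Two steps of the recursion give
$$X'=e^{2\delta}U\,(X+e^{-\delta}E\,VY),\qquad Y'=e^{-2\delta}U'\,(Y+e^{\delta}E\,V'X'),\tag{2.1}$$
where $U,V,U',V'$ are again independent Haar matrices. Let $\gamma_1\ge\dots\ge\gamma_{2W}$ be the Lyapunov exponents per site, and set
$$\gamma=\frac{\gamma_1+\dots+\gamma_W}{W},\qquad F(X,Y)=\log\det(X^*X+Y^*Y).\tag{2.2}$$
The phase of $E$ can be absorbed in $U_n$ and $V_n$, so the exponents depend only on $|E|$.

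**Proposition 1.** *Let $E\neq0$. For every initial frame $(X,Y)$ of rank $k$, the value of $F/(4m)$ after $m$ iterations of (2.1) tends to $\gamma_1+\dots+\gamma_k$, almost surely and in mean.*

*The eigenvalue distribution of (1.3) with $\psi_0=\psi_{N+1}=0$ converges weakly, almost surely as $N\to\infty$, to a rotation-invariant probability measure $\rho$, and*
$$\gamma(E)=\int\log|E-z|\,\rho(dz).\tag{2.3}$$

This Thouless formula is proved in Appendix A; for $W=1$ see [2, 10].

From now on $E>0$. By (2.3), $\gamma$ is a convex function of $\log E$, and its right derivative is the counting function
$$\mathcal N(E)=\rho\{|z|\le E\}.$$
By the density at the centre we mean
$$\rho_W(0)=\lim_{E\to0}\frac{\mathcal N(E)}{\pi E^2}.\tag{2.4}$$

## 3 Perturbation theory

For $0<a<\pi$ and $1\le k\le W$ define
$$Z_k(a)=\int_{[-a,a]^k}\ \prod_{i<j}\sin^2\frac{\theta_i-\theta_j}2\ \prod_{i=1}^k(\cos\theta_i-\cos a)^{W-k}\,e^{b\theta_i}\,d\theta_i .\tag{3.1}$$
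Put $Z_0=1$ and
$$p_k(a)=\frac{d}{da}\log\frac{Z_k(a)}{Z_{k-1}(a)}.\tag{3.2}$$

**Theorem 2.** *Fix $W\ge1$ and $b\in\mathbb R$, and let $\delta=bE^2/(4W)$. As $E\to0$,*
$$\gamma_k=\frac{E^2}{4W}\,p_k\!\left(\frac\pi2\right)+O(E^4),\qquad 1\le k\le W.\tag{3.3}$$

The proof occupies the next three subsections. We fix $k$ and write $\nu=W-k$.

### 3.1 The diffusion

Call a function of $(X,Y)$ *invariant* if it is unchanged when $X$ and $Y$ are multiplied on the left by arbitrary unitary matrices. We have $\mathbb EV_{ij}=\mathbb EV_{ij}V_{lm}=0$ and $\mathbb EV_{ij}\bar V_{lm}=\delta_{il}\delta_{jm}/W$. Taylor's formula therefore gives, for a smooth invariant $f$,
$$\mathbb Ef(X',Y')=f(X,Y)+\frac{E^2}W\,Lf(X,Y)+O(E^4).\tag{3.4}$$
Odd orders vanish by the symmetry $(V,V')\to(-V,-V')$. The operator is
$$L=L_X+L_Y+\frac b2\,\xi_0,\qquad L_X=\sum_{l,i,j}(Y^*Y)_{ji}\frac{\partial^2}{\partial X_{li}\,\partial\bar X_{lj}} .\tag{3.5}$$
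Here $L_Y$ is obtained by exchanging $X$ and $Y$, and $\xi_0$ generates the flow $(e^tX,e^{-t}Y)$.

We can also write $L_X+L_Y=\frac14\sum\xi^2$. The sum runs over the vector fields of
$$\begin{pmatrix}0&M\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\M&0\end{pmatrix},$$
where $M$ is a matrix unit or $i$ times a matrix unit. These matrices generate $\mathfrak{sl}(2W,\mathbb C)$ as a real Lie algebra. Thus $L$ acts on the Grassmannian of $k$-planes in $\mathbb C^{2W}$, and the fields $\xi$ satisfy Hörmander's condition there.

For such an operator on a compact connected manifold, every smooth function is the sum of a constant and of $Lf$ for some smooth $f$. This follows from hypoellipticity, Bony's maximum principle and the Fredholm alternative [6, Section 2].

A change of basis in the plane adds a constant to $F$, so $LF$ is a smooth function on the Grassmannian. Hence
$$LF=c+Lf\tag{3.6}$$
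for a constant $c$ and a smooth function $f$ on the Grassmannian. By averaging we may take $f$ invariant.

Apply (3.4) to $F-f$. Its mean increment is $cE^2/W+O(E^4)$, uniformly in the plane. Summing the increments and using Proposition 1 gives
$$\gamma_1+\dots+\gamma_k=\frac{E^2}{4W}\,c+O(E^4).\tag{3.7}$$

### 3.2 The invariant distribution

An invariant function on the Grassmannian is a symmetric function of the roots $x_1,\dots,x_k$ of $\det(X^*X-xY^*Y)=0$.

In a basis with $Y^*Y=1$, the operator $L_X$ is the flat Laplacian $\sum\partial\bar\partial$, and the $x_i$ are the eigenvalues of $X^*X$. Second-order perturbation theory for these eigenvalues gives
$$L_X=\sum_i\Big[x_i\partial_i^2+\Big(W+\sum_{j\ne i}\frac{x_i+x_j}{x_i-x_j}\Big)\partial_i\Big].\tag{3.8}$$
The substitution $x_i\to1/x_i$ turns this into
$$L_Y=\sum_i\Big[x_i^3\partial_i^2+x_i^2\Big(2-W+\sum_{j\ne i}\frac{x_i+x_j}{x_i-x_j}\Big)\partial_i\Big].\tag{3.9}$$
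Finally $\xi_0=4\sum x_i\partial_i$. The coefficient of $\partial_i$ in $L$ is therefore
$$\nu+1+2bx_i+(3-W-k)x_i^2+2\sum_{j\ne i}\frac{x_i(1+x_i^2)}{x_i-x_j}.$$
It follows that $L$ has the divergence form
$$L=\frac1P\sum_i\partial_i\,x_i(1+x_i^2)\,P\,\partial_i,\qquad P\propto\prod_{i<j}(x_i-x_j)^2\prod_i\frac{x_i^{\nu}\,e^{2b\arctan x_i}}{(1+x_i^2)^W}.\tag{3.10}$$
We normalise $P$ on $(0,\infty)^k$ and write $\langle\cdot\rangle$ for its averages. For $W=1$, $b=0$ and $x=r^2$, this is the distribution $r/(1+r^4)$ of [2].

In each variable, $P=O(x_i^\nu)$ at zero and $P=O(x_i^{-\nu-2})$ at infinity. A smooth invariant $f$ is smooth in the angles $\arctan\sqrt{x_i}$, so $\partial_if=O\big(x_i^{-1/2}(1+x_i)^{-1}\big)$. The boundary terms in the integral of (3.10) then vanish, and $\langle Lf\rangle=0$. By (3.6), $c=\langle LF\rangle$.

### 3.3 The exponents

Split $F$ as
$$F=\log\det X^*X+\sum_i\log(1+1/x_i).$$
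By (3.5) and (3.8), $L\log\det X^*X=kb+\nu\sum_i1/x_i$.

By (3.10), the average of $L$ applied to the second term is a boundary term, with flux $-P\,(1+x_i^2)/(1+x_i)$. This flux vanishes at infinity. It also vanishes at zero unless $\nu=0$. Hence
$$c=kb+\Pi,\qquad \Pi=\begin{cases}\nu\,\big\langle\sum_i1/x_i\big\rangle,&\nu\ge1,\\[3pt] k\displaystyle\int P(0,x_2,\dots,x_k)\,dx_2\cdots dx_k,&\nu=0.\end{cases}\tag{3.11}$$

The substitution $x=\tan(\theta/2+\pi/4)$ turns $P$ into the normalised integrand of (3.1) at $a=\pi/2$. To recognise $\Pi$, let the two ends of the arc move separately. Define $Z_k(\theta_-,\theta_+)$ by integrating over $[\theta_-,\theta_+]^k$ in (3.1), with $\cos\theta-\cos a$ replaced by
$$2\sin\frac{\theta-\theta_-}2\,\sin\frac{\theta_+-\theta}2 .$$
Then $Z_k(-a,a)=Z_k(a)$. Write $\partial_\pm$ for the derivatives in $\theta_\pm$. A rotation of the arc shows that $(\partial_++\partial_-)\log Z_k=kb$.

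At $\theta_\pm=\pm\pi/2$ we have $\cot\frac{\theta-\theta_-}2=1/x$, and $d\theta=2\,dx$ at $x=0$. In both cases of (3.11) this gives $\Pi=-2\partial_-\log Z_k$. Therefore
$$c=(\partial_+-\partial_-)\log Z_k=\frac{d}{da}\log Z_k(a)\Big|_{a=\pi/2}.$$
Inserting this in (3.7), and subtracting the result for $k-1$, proves Theorem 2. ∎

### 3.4 The density at the centre

**Theorem 3.** *For $\delta=0$ and fixed $W$, as $E\to0$,*
$$\mathcal N(E)=\frac{E^2}{W^2}\,\frac{D_W'(\pi)}{D_W(\pi)}+O(E^3).\tag{3.12}$$
*In particular the limit (2.4) exists and is given by (1.4).*

*Proof.* For $b=0$, Weyl's integration formula shows that $Z_W(a)$ is proportional to $D_W(2a)$. By Theorem 2,
$$\gamma=\frac{E^2}{2W^2}\,\frac{D_W'(\pi)}{D_W(\pi)}+O(E^4).$$
By convexity, $\mathcal N$ lies between the backward and forward difference quotients of $\gamma$ in the variable $\log E$. A step of size $E$ gives (3.12). ∎

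The probability $D_W(\alpha)$ is the $W\times W$ Toeplitz determinant with entries $\frac{\sin((i-j)\alpha/2)}{\pi(i-j)}$ and diagonal $\alpha/2\pi$. One finds
$$\rho_1(0)=\frac1{\pi^2},\qquad \rho_2(0)=\frac1{2(\pi^2-4)},\qquad \rho_3(0)=\frac{3\pi^2-16}{9\pi^2(\pi^2-8)} .\tag{3.13}$$
For $k=1$ and $\delta=0$, Theorem 2 gives the largest exponent,
$$\gamma_1=\frac{E^2}{2W}\,\frac{\Gamma\big(\frac{W+1}2\big)^2}{\Gamma\big(\frac W2\big)^2}+O(E^4),\tag{3.14}$$
which reduces to (1.2) at $W=1$.

For $W=1$ and fixed $\delta/E^2\ne0$, it gives $\gamma=\delta\coth(2\pi\delta/E^2)+O(E^4)$. A weak dimerisation thus depletes a region of radius of order $\sqrt{|\delta|}$, which we call the hole.

## 4 The Toda chain

All the $Z_k$ can be obtained from $Z_1$. Toda equations for integrals of this kind are familiar from the theory of Painlevé VI [11]. We derive the form we need directly.

Put $m_k=k(2W-k)$. As $a\to0$ we have $Z_k\sim z_ka^{m_k}$, where $z_k>0$ does not depend on $b$. Define
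$$\tau_k=\tau_{2W-k}=Z_k/z_k\qquad(0\le k\le W).$$
In this section $b$ may be complex, and $\propto$ means equality up to a non-zero factor independent of $a$.

**Proposition 4.** *For $k\le W$,*
$$Z_k\propto\Delta_k:=\det\big[Z_1^{(i+j)}(a)\big]_{0\le i,j<k}.\tag{4.1}$$
*If $b\notin i\mathbb Z$, let $\Lambda$ be the set of the $2W$ numbers $\pm b+i(W+1-2j)$, $1\le j\le W$. Then, for $k\le 2W$,*
$$\tau_k\propto\sum_{I\subset\Lambda,\ |I|=k}\ \frac{\exp\big(a\sum_{\lambda\in I}\lambda\big)}{\prod_{\lambda\in I,\ \lambda'\in\Lambda\setminus I}(\lambda-\lambda')}.\tag{4.2}$$
*For every $b$ and $1\le k\le 2W-1$,*
$$(\log\tau_k)''=-m_k\,\frac{\tau_{k+1}\tau_{k-1}}{\tau_k^2}.\tag{4.3}$$

*Proof.* Let $\varphi(t)=\sin^{W-1}(t/2)$. Up to a constant,
$$Z_1(\theta_-,\theta_+)=\int_{\theta_-}^{\theta_+}\varphi(\theta-\theta_-)\,\varphi(\theta_+-\theta)\,e^{b\theta}d\theta .$$
We may differentiate up to $W-1$ times in each endpoint without producing boundary terms. For $i\le W-1$, the ratio $\varphi^{(i)}/\varphi$ is a polynomial of degree exactly $i$ in $\cot(t/2)$. Vandermonde's formula then gives
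$$\det\big[\varphi^{(i-1)}(t_l)\big]_{i,l\le k}=\text{const}\cdot\prod_l\sin^{W-k}\frac{t_l}2\ \prod_{l<m}\sin\frac{t_l-t_m}2 .$$
By Andréief's identity, $\det[\partial_-^i\partial_+^jZ_1]_{0\le i,j<k}$ is a non-zero multiple of $Z_k(\theta_-,\theta_+)$. Moreover,
$$Z_1(\theta_-,\theta_+)=e^{b(\theta_-+\theta_+)/2}\,Z_1\Big(\frac{\theta_+-\theta_-}2\Big).$$
Row and column operations take the exponential out of the determinant, and (4.1) follows.

Next, $(\cos\theta-\cos a)^{W-1}$ is a sum of terms $e^{il\theta+ima}$ with $|l|+|m|\le W-1$ and $l+m\equiv W-1 \pmod 2$. For $b\notin i\mathbb Z$, integration shows that $Z_1$ is a combination of the $e^{\lambda a}$ with $\lambda\in\Lambda$. It vanishes to order $2W-1$ at $a=0$, which fixes the combination:
$$Z_1\propto\sum_{\lambda\in\Lambda}\frac{e^{\lambda a}}{\prod_{\lambda'\ne\lambda}(\lambda-\lambda')}.$$
By the Cauchy–Binet formula, $\Delta_k$ is proportional to the sum in (4.2) for all $k\le2W$. Since $\Lambda=-\Lambda$, replacing $I$ by $-(\Lambda\setminus I)$ leaves each term unchanged. So $\Delta_{2W-k}\propto\Delta_k$, which proves (4.2).

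Jacobi's identity $\Delta_k\Delta_k''-\Delta_k'^2=\Delta_{k+1}\Delta_{k-1}$ gives (4.3) up to a constant factor. The behaviour $\tau_k\sim a^{m_k}$ fixes this factor. The values $b\in i\mathbb Z$ follow by continuity. ∎

Equation (4.3) says that the $2W$ quantities $\log(\tau_k/\tau_{k-1})$ move as an open Toda chain with attractive forces. The $p_k$ of Theorem 2 are their velocities.

For $b=0$, all derivatives of $Z_1$ at $\pi/2$ belong to $\mathbb Q+\pi\mathbb Q$. By (4.1), every $p_k(\pi/2)$ then belongs to $\mathbb Q(\pi)$.

One complex value of $b$ gives an elementary solution. For $b=i/2$, the function $\sin^{2W-1}(a/2)$ is a combination of the $e^{\lambda a}$ with a zero of the required order, so it is proportional to $Z_1$. Induction in (4.3) gives
$$\tau_k(a)\big|_{b=i/2}=\Big(2\sin\frac a2\Big)^{m_k}.\tag{4.4}$$
The velocities of this solution at $a=\pi/2$ are the equally spaced numbers $W-k+\frac12$.

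## 5 The limit of many channels

### 5.1 The band centre

By (3.14), the number $p_1(\pi/2)$ at $b=0$ is irrational, so it never equals $W-\frac12$. This anomaly nevertheless fades across the whole spectrum as $W$ grows.

**Theorem 5.** *There is an absolute constant $C$ such that, for $b=0$ and all $W$,*
$$\sum_{k=1}^W\Big(p_k\big(\tfrac\pi2\big)-\big(W-k+\tfrac12\big)\Big)^2\le\frac CW.\tag{5.1}$$
*Consequently, for $\delta=0$,*
$$\lim_{E\to0}\frac{\gamma_W}{E^2}=\frac{1+O(W^{-1/2})}{8W},\qquad \rho_W(0)=\frac1{4\pi}+O(W^{-2}).\tag{5.2}$$

*Proof.* We compare the solution for $b=0$ with (4.4) on the interval $|a-\pi/2|\le1/10$. Constants do not depend on $W$ or $k$. Put
$$u_k(a)=\log\frac{\tau_k(a)}{(2\sin(a/2))^{m_k}} .$$
Then $u_0=u_{2W}=0$ and $u_{2W-k}=u_k$.

Let $S=\frac12\sum\theta_i$, and let brackets now denote averages with the weight (3.1) at $b=0$. By symmetry $\langle S\rangle=0$. By (4.4),
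$$e^{-u_k}=\langle e^{iS}\rangle=\langle\cos S\rangle\ge1-\tfrac12\langle S^2\rangle\qquad(k\le W).\tag{5.3}$$

*A bound on $u$.* The points $w_i=\tan(\theta_i/2)$ form an orthogonal polynomial ensemble. If $K$ is its kernel, then
$$\operatorname{Var}\sum_i f(w_i)=\frac12\iint\big(f(w)-f(w')\big)^2K(w,w')^2\,dw\,dw'.$$
Since $\arctan$ is 1-Lipschitz, $\langle S^2\rangle\le\operatorname{Var}\sum w_i$. The latter is the square of an off-diagonal entry of the Jacobi matrix of the weight, so it is at most $\tan^2(a/2)<5/4$.

For $k<W$ there is a second bound. On the convex set $\theta_1<\dots<\theta_k$, minus the logarithm of the weight (3.1) has Hessian at least $(W-k)/2$. The Brascamp–Lieb variance inequality [12] gives $\langle S^2\rangle\le k/[2(W-k)]$.

With (5.3), these two bounds imply
$$0\le u_k\le Ck/W\qquad(k\le W).\tag{5.4}$$

*An elliptic equation.* On sequences with $v_0=v_{2W}=0$, define
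$$(v,\tilde v)=\sum_{k=1}^{2W-1}\frac{v_k\tilde v_k}{m_k},\qquad (Av)_k=-m_k(v_{k+1}+v_{k-1}-2v_k).$$
The operator $A$ is symmetric, and
$$Q(v):=(v,Av)=\sum_{k=1}^{2W}(v_k-v_{k-1})^2 .$$
By (5.4), $\|u\|^2=(u,u)\le C/W$, and the numbers $d_k=u_{k+1}+u_{k-1}-2u_k$ are bounded. Equation (4.3) reads
$$u_k''=-\frac{m_k}{4\sin^2(a/2)}\,(e^{d_k}-1).\tag{5.5}$$
Hence both $v=u$ and $v=u'$ satisfy an equation
$$v_k''=\beta_k\,(Av)_k+r_k,\qquad C^{-1}\le\beta_k\le C .$$
For $v=u$ we have $r=0$. For $v=u'$, differentiating (5.5) gives $\|r\|\le C\|Au\|$.

In both cases,
$$\tfrac12Q(v)''=Q(v')+(v'',Av)\ge Q(v')+C^{-1}\|Av\|^2-C\|r\|^2 .$$
Multiply by $\chi^4$, where $\chi$ is a smooth cutoff equal to one near $\pi/2$, and integrate by parts twice:
$$\int\chi^4\big(Q(v')+\|Av\|^2\big)\,da\le C\int\big(\chi^2Q(v)+\chi^4\|r\|^2\big)\,da .\tag{5.6}$$

First take $v=u$ and use $Q(u)\le\|u\|\,\|Au\|$. The Cauchy–Schwarz inequality shows that the left side of (5.6) is at most $C/W$.

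Then take $v=u'$, with a cutoff supported where the first one equals one. The right side of (5.6) is now at most $C/W$.

Thus $Q(u')+Q(u'')$ has integral at most $C/W$ on a fixed interval around $\pi/2$. Since $|Q(u')'|\le Q(u')+Q(u'')$, we get $Q(u')\le C/W$ at $a=\pi/2$. At this point $u_k'-u_{k-1}'=p_k-(W-k+\frac12)$, so (5.1) follows.

The first part of (5.2) comes from the term $k=W$. The second follows by Cauchy–Schwarz from $\rho_W(0)=\frac1{2\pi W^2}\sum_{k\le W}p_k(\pi/2)$. ∎

### 5.2 The rim of the hole

For $\delta>0$ a different scaling appears near $E^2=4\delta$.

Let $q$ be the Hastings–McLeod solution of $q''=sq+2q^3$. It is positive and analytic on $\mathbb R$, and $q(s)\sim\operatorname{Ai}(s)$ as $s\to+\infty$. Let $F_2(s)$ be the probability that the Airy point process has no point above $s$. Then $(\log F_2)''=-q^2$ [13]. Define
$$y_0=-\frac{q'}q,\qquad y_{\nu+1}=-y_\nu+\frac{2(\nu+1)}{y_\nu^2+y_\nu'-s}.\tag{5.7}$$
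This recursion is the classical Bäcklund transformation of Painlevé II.

**Theorem 6.** *Fix $s\in\mathbb R$ and an integer $\nu\ge0$. Put $\ell=(2W^2)^{-1/3}$ and $E^2=4\delta e^{-\ell s}$. Then*
$$\lim_{W\to\infty}\ \lim_{\delta\downarrow0}\ \Big(\frac W2\Big)^{1/3}\frac{\gamma_{W-\nu}}{\delta}=y_\nu(s).\tag{5.8}$$
*The function $y_\nu$ has no real pole and satisfies*
$$y_\nu''=2y_\nu^3-2sy_\nu-(2\nu+1).\tag{5.9}$$
*In the same iterated limit, $\mathcal N(E)/(4\delta\ell)\to q(s)^2$.*

*Proof.* Here $b=We^{\ell s}$, and Theorem 2 gives $\gamma_k/\delta\to p_k(\pi/2)/b$ as $\delta\downarrow0$. Put
$$G_\nu(h)=C_\nu\,e^{-Wba}\,\tau_{W-\nu}(a),\qquad a=\frac\pi2+\ell h .$$
Appendix B shows that, for a suitable $C_0>0$ independent of $h$,
$$G_0(h)\to F_2(s+h)\qquad(W\to\infty).\tag{5.10}$$
By (4.3) and $\tau_{W+1}=\tau_{W-1}$, the other $C_\nu>0$ can be chosen successively so that
$$-(\log G_0)''=\frac{G_1^2}{G_0^2},\qquad -(\log G_\nu)''=\frac{G_{\nu+1}G_{\nu-1}}{G_\nu^2}\quad(\nu\ge1).\tag{5.11}$$

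The integrand of (3.1) is log-concave jointly in $a$ and the ordered $\theta_i$. By Prékopa's theorem on marginals [12], each $G_\nu$ is log-concave.

We use one elementary fact. Suppose positive log-concave functions converge locally, as measures, to an analytic density $g\not\equiv0$. Every bounded interval then has mass bounded above and below, and this bounds the concave logarithms on compact sets. So $g>0$, and the logarithms converge locally uniformly together with their first derivatives.

By (5.10) and (5.11), $G_1^2$ converges as a measure to $(qF_2)^2(s+h)$. Thus $G_\nu(h)\to g_\nu(s+h)$ for $\nu=0,1$, with $g_0=F_2$ and $g_1=qF_2$.

Suppose that $G_0,\dots,G_{\nu+1}$ have positive analytic limits $g_0,\dots,g_{\nu+1}$. Suppose also that $y_\nu=(\log g_\nu/g_{\nu+1})'$, that (5.9) holds, and that
$$-(\log g_\nu)''=\tfrac12(y_\nu^2-y_\nu'-s).\tag{5.12}$$
For $\nu=0$ all this follows from the equation for $q$. Then
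$$R:=-(\log g_{\nu+1})''=\tfrac12(y_\nu^2+y_\nu'-s),\qquad R'=2y_\nu R-(\nu+1).$$
In particular $R\not\equiv0$. By (5.11) and the fact above, $G_{\nu+2}$ converges to $g_{\nu+2}=Rg_{\nu+1}^2/g_\nu$, and $R>0$. Therefore
$$\Big(\log\frac{g_{\nu+1}}{g_{\nu+2}}\Big)'=y_\nu-\frac{R'}R=-y_\nu+\frac{\nu+1}R=y_{\nu+1}.$$
Differentiating gives $y_{\nu+1}'=y_{\nu+1}^2-s-2R$, which is (5.12) for $\nu+1$. Differentiating again, with $R'=-2y_{\nu+1}R+\nu+1$, gives (5.9) for $\nu+1$. This completes the induction.

We now have $\ell\,p_{W-\nu}(\pi/2)=(\log G_\nu/G_{\nu+1})'(0)\to y_\nu(s)$. Since $W\ell=(W/2)^{1/3}$, this proves (5.8).

Finally, as $\delta\downarrow0$ the convex function $\gamma/\delta$ of $s$ tends to the smooth function
$$f_W(s)=1+2\ell^2e^{-\ell s}(\log G_0)'(0).$$
As $W\to\infty$, $(f_W-1)/(2\ell^2)$ tends to $F_2'/F_2$. Convexity allows both limits to be differentiated in $s$. Since $\mathcal N=-(2/\ell)\,\partial_s\gamma$, the last assertion follows. ∎

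## 6 Discussion

The constant $1/\pi^2$ of [2] comes from the pressure that a single particle, confined to a half circle, exerts on the ends of the arc. With $W$ channels the particle becomes the circular unitary ensemble. The individual exponents come from gases with fewer particles, repelled by the ends, and the Toda equation ties these gases together.

Our results have two restrictions. First, we control the number of states in discs, and have not proved pointwise asymptotics for the density. Second, the remainder in (3.3) has not been estimated uniformly in $W$. Section 5 therefore says nothing about $W\to\infty$ at fixed $E$ and $\delta$.

For $W=1$, every coefficient of the expansion in [2] is a rational function of $\pi$. We have shown this for the leading coefficients at every $W$ when $\delta=0$. It remains open whether it holds at higher orders for $W\ge2$.

## Appendix A. Proof of Proposition 1

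Consider two matrices of the form (2.1) that differ only in $V$, or only in $V'$ with $U'=1$. A suitable quotient of the two is a block unipotent matrix whose off-diagonal block is a fixed multiple of a difference of unitaries. Sums of such differences exhaust all $W\times W$ matrices. The group generated by the transfer matrices therefore contains $SL(2W,\mathbb C)$, and it acts irreducibly on each exterior power.

For an irreducible, compactly supported law on invertible matrices, every non-zero vector grows almost surely at the top Lyapunov rate. This rate is continuous under weak perturbations of the law within a compact set [14]. The first assertion follows, the convergence in mean being bounded convergence. We also obtain the continuity of $\gamma$ for $E\ne0$.

Let $H_N$ be the matrix of the finite chain, and let $\psi_n$ be the $W\times W$ solution with $\psi_0=0$, $\psi_1=1$. Successive Schur complements give
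$$|\det(E-H_N)|=(t_1\cdots t_N)^W\,|\det\psi_{N+1}|,$$
and the prefactor is bounded above and below. Up to another such factor, $|\det\psi_{N+1}|$ is the volume of the frame $(\psi_{N-1},\psi_N)$ multiplied by
$$|\det(EY-t_{N-1}V_NX)|.\tag{A.1}$$
Here $(X,Y)$ is an orthonormal frame independent of $V_N$.

Since $\ker X\cap\ker Y=\{0\}$, the determinant in (A.1) is a non-zero polynomial in the entries of $V_N$. It cannot vanish on all of $U(W)$, which is Zariski dense. By compactness of the set of frames, its maximum modulus on $U(W)$ is bounded below. The Remez inequality, applied in Euler angles, shows that (A.1) is smaller than $\varepsilon$ with probability at most $C\varepsilon^c$, for some $c>0$.

By the Borel–Cantelli lemma, $(NW)^{-1}\log|\det(E-H_N)|\to\gamma(E)$ almost surely. By Fubini's theorem this holds almost surely for almost every $E$.

The spectra lie in a fixed disc, so the eigenvalue distributions converge weakly to a measure $\rho$ whose potential equals $\gamma$ almost everywhere. This potential is radial and subharmonic, hence continuous away from zero. It therefore equals $\gamma$ at every $E\ne0$. ∎

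## Appendix B. Justification of Eq. (5.10)

In $Z_W(a)$ substitute $x=\tan\frac{\theta+\pi-a}2$. Then $e^{-Wba}Z_W(a)$ is proportional to the probability that all $x_i$ exceed $\cot a$, in the ensemble on $\mathbb R^W$ with weight
$$\prod_{i<j}(x_i-x_j)^2\prod_i(1+x_i^2)^{-W}e^{2b\arctan x_i}.\tag{B.1}$$
We take $G_0$ to be this probability. To find its limit we identify the kernel with a spectral projection, following the approach of [15].

**The operator.** Put $x=-\sinh z$ and
$$B_\eta=\partial_z+\eta\tanh z+\frac b{\cosh z},\qquad \mathcal H_\eta=-\partial_z^2+\frac{b^2-\eta(\eta+1)+(2\eta+1)b\sinh z}{\cosh^2z}.$$
One checks the standard factorisations of the Scarf potential [16],
$$B_\eta^*B_\eta=\mathcal H_\eta+\eta^2,\qquad B_\eta B_\eta^*=\mathcal H_{\eta-1}+\eta^2 .$$
For $\eta>0$, the kernel of $B_\eta^*$ in $L^2$ is trivial, and that of $B_\eta$ is spanned by
$$\Psi_\eta=(\cosh z)^{-\eta}\,e^{-b\arctan\sinh z}.$$
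So $\mathcal H_\eta$ has the negative spectrum of $\mathcal H_{\eta-1}$ together with the eigenvalue $-\eta^2$. Its other eigenfunctions are obtained by applying $B_\eta^*$.

Since $\mathcal H_{-1/2}\ge0$, the operator $\mathcal H_{W-1/2}$ has exactly $W$ negative eigenvalues, all at most $-1/4$. The corresponding eigenfunctions span the products of $\Psi_{W-1/2}$ with polynomials of degree less than $W$ in $\sinh z$. Moreover $\Psi_{W-1/2}^2\,dz$ is the one-particle weight of (B.1). The ensemble is therefore determinantal, with kernel the projection on this span.

**Rescaling.** Put $z=\ell\zeta$. The kernel $K_W$ becomes the negative spectral projection of $-\partial_\zeta^2+\mathcal V_W$, where
$$\mathcal V_W(\zeta)=\ell^2\,\frac{b^2-W^2+\frac14+2Wb\sinh\ell\zeta}{\cosh^2\ell\zeta}.$$
Since $b=We^{\ell s}$ and $2W^2\ell^3=1$, we have $\mathcal V_W\to s+\zeta$ locally uniformly.

The operator $-\partial_\zeta^2+s+\zeta$ is essentially self-adjoint on $C_c^\infty$ and has no eigenvalues. So $K_W$ converges strongly to its negative spectral projection, which is the Airy kernel shifted by $s$.

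**Local convergence.** Let $\phi_j$ be the normalised bound states, and put $\kappa(\zeta)=K_W(\zeta,\zeta)=\sum\phi_j^2$. Their energies are negative, so $\kappa$ is bounded by the diagonal of the heat kernel at time one. Since $\mathcal V_W\ge-C(1+|\zeta|)$, the Feynman–Kac formula bounds $\kappa$ on compact sets, uniformly in $W$.

The eigenvalue equations give
$$\kappa''\ge2\sum_j\phi_j'^2+2\Big(\mathcal V_W+\frac{\ell^2}4\Big)\kappa .\tag{B.2}$$
Integrating against a cutoff bounds $\sum\phi_j'^2$ locally in $L^1$. The kernels are thus equicontinuous and converge locally uniformly. Hence the gap probabilities of bounded intervals converge.

**The tail.** There is a fixed $\zeta_0$ such that, for large $W$, we have $\mathcal V_W\ge1$ on $[\zeta_0,1/\ell]$ and $\mathcal V_W\ge0$ beyond. By (B.2), $\kappa$ is convex on $[\zeta_0,\infty)$. Being integrable, it is decreasing there.

On $[\zeta_0,1/\ell]$ we have $\kappa''\ge\kappa$, so $\kappa(\zeta)\le2\kappa(\zeta_0)e^{-(\zeta-\zeta_0)}$. Beyond $1/\ell$, (B.2) makes $\kappa$ decay exponentially at a rate of at least $\ell/2$. Therefore
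$$\int_M^\infty\kappa\,d\zeta\le Ce^{-M}+C\ell^{-1}e^{-1/\ell}\qquad(M\ge\zeta_0).$$
So the gap probabilities of half lines converge as well.

The condition $x>\cot a$ reads $\zeta<\ell^{-1}\operatorname{arsinh}\tan\ell h$, and this threshold tends to $h$. This proves (5.10). ∎
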